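# Generalized Least Squares Screening near a Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized least squares screening (GLSS; Yousuf [16]) ranks predictors by marginal GLS estimates computed from a banded or tapered autocovariance matrix. It is motivated by the fact that infeasible GLS remains accurate as the autoregressive coefficient $\alpha$ of the errors tends to one. We determine how much of this accuracy a tapered matrix retains, for Gaussian designs with weak signals. Let $D=1/(1-\alpha)$ and let $l$ be the band length. For the triangular taper we find the exact screening threshold. The variance is inflated by a factor of order $\sqrt{D/l}$ when $l\le D$, and at a unit root the estimates converge at rate $n^{1/4}$. The best taper with fixed $l$ has inflation of order $D^{1/(4l-5)}$. When $l\sim\nu\log D$, the best taper uses exactly a fraction $\frac4\pi\arctan e^{-1/(4\nu)}$ of the frequencies. These losses come from the Toeplitz structure: a block diagonal mask with the same band has inflation $l/(l-1)$, and it restores the $\sqrt n$ rate at a unit root.

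## 1 Introduction

Forecasting problems in economics often pair a slowly moving response, such as annual inflation, with hundreds of stationary predictors. Any persistence that the predictors do not explain ends up in the errors of the model
$$y=X\beta+\epsilon .$$
Here $X$ is $n\times p$ and $\beta$ is sparse. When $p$ is large, a common first step is Sure Independence Screening (SIS) [6], which keeps the predictors with the largest marginal least squares coefficients.

Yousuf [16] extended the theory of SIS to time series and proposed GLSS, which replaces least squares by feasible GLS. His theory uses a banded autocovariance matrix with band length $c\log n$, and his simulations use a triangular taper of length 15. In those simulations GLSS is hardly affected by increasing serial correlation. His explanation has two steps. For a fixed error process, feasible and infeasible GLS have the same limit law. The variance of that law then stays bounded as $\alpha\to1$.

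This takes the limit in $n$ before the limit in $\alpha$. We ask what happens when the two limits are taken together, and how long the band must be.

Existing results do not cover this question. The efficiency theory for feasible GLS [1, 8] and the consistency theory for banded and tapered autocovariance matrices [11, 15] concern a fixed, bounded spectral density. Under long memory, Ing, Chiou and Guo [10] give a deterministic design for which feasible GLS based on a Cholesky estimate converges more slowly than infeasible GLS. Near or at a unit root, the results we know of use autoregressive filters or lagged responses. Examples are [3] for spurious regressions, [12] for the Lasso, and [9] for screening by forward regression.

We obtain the following answers. The middle column gives the variance relative to infeasible GLS when $D=1/(1-\alpha)\to\infty$.

| Procedure | Variance inflation | Error at $\alpha=1$, fixed $l$ |
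|---|---|---|
| SIS | order $D$ | order $1$ |
| Triangular taper | order $\max(1,\sqrt{D/l})$ | order $n^{-1/4}$ |
| Best taper, fixed $l$ | order $D^{1/(4l-5)}$ | not treated |
| Best taper, $l\sim\nu\log D$ | explicit constant larger than 1 | not treated |
| Block mask | $l/(l-1)$ | order $n^{-1/2}$ |

The results are for the feasible procedure, in which each predictor has its own matrix estimated from its own residuals. They hold simultaneously for all $p$ predictors.

Several ingredients come from earlier work. The underlying mechanism is spectral leakage, which Dahlhaus [4] studied for peaks that sharpen with the sample size. Our optimal taper modifies the Chebyshev window of Dolph [5], and the matching bound uses the sharp Remez inequality of Tikhonov and Yuditskii [14]. In spatial statistics, independent blocks have been found to outperform tapering for estimating covariance parameters [2, 17]. Sharp thresholds for marginal regression with independent data appear in [7].

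Section 2 gives the conditions. Section 3 treats the triangular taper, Section 4 the best taper, and Section 5 the block mask. Section 6 discusses limitations, and all proofs are in the appendix.

## 2 Preliminaries

We write $\int g$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. The $n\times n$ Toeplitz matrix $T(g)$ has entries $\int g e^{i(j-k)\omega}$. We put $\psi(\omega)=|1-e^{i\omega}|^2$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The constants $c,C>0$ may change from line to line.

Vectors $v\in\mathbb R^n$ are extended by zeros unless stated otherwise. The matrix $\hat\Sigma(v)$ is the $n\times n$ Toeplitz matrix of the sample autocovariances $n^{-1}\sum_tv_tv_{t+h}$.

A *mask* of band length $l$ is a nonrandom positive semidefinite matrix $R$ with unit diagonal and $R_{ij}=0$ for $|i-j|\ge l$. Let $X_k$ be the $k$th column of $X$, and let $\hat\rho_k=X_k^Ty/|X_k|^2$. With $\circ$ the entrywise product, the GLSS estimates are
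$$\hat\beta_k=\frac{X_k^T\hat S_k^{-1}y}{X_k^T\hat S_k^{-1}X_k},\qquad \hat S_k=\hat\Sigma(y-\hat\rho_kX_k)\circ R .$$

A *taper* is a mask $R=T(K)$ whose window $K(\omega)=\sum_{|h|<l}r(h)e^{ih\omega}$ is even and nonnegative, with $r(0)=1$ and $K(0)\ge1$. The last requirement holds whenever the weights $r(h)$ are nonnegative. The triangular taper has $r(h)=1-|h|/l$. The case $l=1$ is SIS.

The quantities $p,l,\beta,\alpha$ and the matrix $\Sigma$ below may depend on $n$. Let $\Lambda=l+\log(np)$, and let $C_0$ be a sufficiently large absolute constant.

**Condition A.** The columns of $X$ are centered and jointly Gaussian, with $\operatorname{cov}(X_j,X_k)=\Sigma_{jk}\Gamma$. Here $\Sigma$ is any correlation matrix, and $\Gamma=T(f)$ for a fixed even, continuous, positive $f$ with $\int f=1$. The signal satisfies $\beta^T\Sigma\beta\to0$. The errors follow $\epsilon_t=\alpha\epsilon_{t-1}+e_t$. The $e_t$ are iid and independent of $X$, with a fixed sub-Gaussian law of mean zero and variance one.

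**Condition B.** The errors are stationary, $\alpha=1-1/D$, $D\to\infty$, and $D\Lambda^{C_0}\le n$.

**Condition C.** We have $\alpha=1$ and $\epsilon_0=0$, the band length $l\ge2$ is fixed, and $\Lambda^{C_0}\le n$. In this case we set $D=n$.

The covariance structure in Condition A includes the Gaussian designs of Cases 1, 2A and 3A in [16]. Conditions B and C allow $\log p$ to be a small power of $n$.

The marginal coefficients are $\rho=\Sigma\beta$. Given $X_k$, the infeasible GLS estimate of $\rho_k$ has variance $(1+o_P(1))/(n\mathcal I)$, where
$$\mathcal I=\int f\psi .$$
This is our benchmark.

Throughout, $o_P$ and $O_P$ terms are uniform in $k\le p$. We say that GLSS has *noise level* $V_n$ if
$$\hat\beta_k-\rho_k=\sqrt{V_n}\,\{Z_k+o_P(1)(1+|Z_k|)\},$$
where the $Z_k$ are standard normal, and those with $\beta_k=0$ are independent when $\Sigma=I$.

The noise level determines the screening threshold. Let $\mathcal M_*$ be the support of $\beta$, $s=|\mathcal M_*|$ and $\beta_{\min}=\min_{k\in\mathcal M_*}|\beta_k|$. Let $\hat{\mathcal M}_d$ index the $d$ largest values of $|\hat\beta_k|$.

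**Condition D.** We have $\Sigma=I$, $p\to\infty$, $1\le s=p^{o(1)}$, and $d=p^{1-\vartheta+o(1)}$ for a fixed $\vartheta\in(0,1)$.

**Lemma 1.** *Suppose that GLSS has noise level $V_n$ and $p\to\infty$.*

*(i) We have $\max_k|\hat\beta_k-\rho_k|\le(1+o_P(1))\sqrt{2V_n\log p}$.*

*(ii) Under Condition D, $P(\mathcal M_*\subset\hat{\mathcal M}_d)\to1$ if $\liminf\beta_{\min}^2/(2\vartheta V_n\log p)>1$. The probability tends to zero if the limit superior of this ratio is less than one.*

## 3 GLSS with the Triangular Taper

### 3.1 Stationary errors

Under Condition B, let $\gamma_0=(1-\alpha^2)^{-1}\in[D/2,D]$ and $\varphi(\omega)=|1-\alpha e^{i\omega}|^{-2}$. Define
$$g_K(\omega)=\gamma_0\sum_{|h|<l}r(h)\alpha^{|h|}e^{ih\omega},\qquad \mathcal V(g)=\frac{\int f\varphi/g^2}{(\int f/g)^2}.$$
For $l\ge2$, put $\omega_j=2\pi j/l$ and $\mathcal I_l=l^{-1}\sum_{j=1}^{l-1}(f\psi)(\omega_j)$.

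**Theorem 1.** *Assume Conditions A and B.*

*(i) For any sequence of tapers, GLSS has noise level $\mathcal V(g_K)/n$.*

*(ii) SIS has noise level $f(0)D/(2n)$.*

*(iii) For any sequence $l\ge2$, the triangular taper has noise level*
$$V_n=\frac1{n\,\mathcal I_l\,\mathcal E(l/D)},\qquad \mathcal E(\lambda)=\sqrt{1-\frac{e^{-2\lambda}}{(1+\lambda)^2}} .$$

Thus the triangular taper is efficient if and only if $l/D\to\infty$. As $\lambda\to0$, we have $\mathcal E(\lambda)\sim2\sqrt\lambda$. For fixed $l$, the screening threshold therefore has the order of the geometric mean of the thresholds of SIS and infeasible GLS.

For $l=15$, the factor $\mathcal E$ equals $0.996$, $0.963$, $0.663$ and $0.241$ at $\alpha=0.9$, $0.95$, $0.99$ and $0.999$. This is consistent with the robustness seen in [16], where $\alpha\le0.95$.

For fixed $l$, only the frequencies $\omega_j$ contribute. They are the zeros of the Fejér kernel, where the spectral peak at the origin does not leak. Seasonal filtering can therefore make the loss much larger. If $f\propto|1-\theta e^{il\omega}|^2$ with $0<\theta<1$, then $\mathcal I=2$, whereas $\mathcal I_l=2(1-\theta)^2/(1+\theta^2)$.

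### 3.2 Errors with a unit root

Let $W$ be a standard Brownian motion, $Q=\int_0^1W(t)^2dt$ and $\tau=1+W(1)^2$. Let $\tilde f$ be the Fejér mean of $f$ with weights $1-|h|/l$. Define
$$\Psi(\tau,b)=\sqrt l\;\frac{\sum_{j=1}^{l-1}(f\psi)(\omega_j)\,m_j^{-3/2}}{\big(\sum_{j=1}^{l-1}(f\psi)(\omega_j)\,m_j^{-1/2}\big)^2},\qquad m_j=2\tau+b^2(\tilde f\psi)(\omega_j).$$
The constant $\kappa=\sup_b\Psi(1,b)$ is finite, because $\Psi(1,b)$ is continuous and vanishes at infinity.

**Theorem 2.** *Assume Conditions A and C, and use the triangular taper.*

*(i) Let $\zeta,Z$ be standard normal, with $\zeta,Z,W$ independent, and put $b=\sqrt{f(0)Q}\,\zeta$. For each $k$,*
$$\hat\rho_k-\rho_k\Rightarrow b,\qquad n^{1/4}(\hat\beta_k-\rho_k)\Rightarrow Q^{1/4}\,\Psi(\tau,b)^{1/2}Z .$$

*(ii) Under Condition D,*
$$\frac{\sqrt n}{2\log p}\max_k(\hat\beta_k-\beta_k)^2\Rightarrow\kappa\sqrt{Q/\tau}.$$

*(iii) Under Condition D, if $\sqrt n\,\beta_{\min}^2/(2\vartheta\log p)\to x\in[0,\infty]$, then*
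$$P(\mathcal M_*\subset\hat{\mathcal M}_d)\to P\big(\kappa\sqrt{Q/\tau}<x\big).$$

So GLSS is consistent even though its residuals come from an inconsistent first stage. However, it behaves as if the sample size were of order $\sqrt n$. Its screening threshold also remains random in the limit.

## 4 The Best Taper of a Given Band Length

Plain banding does not remove the difficulty. If $l\ge2$, $l^2=o(D)$ and $r(h)=1$ for $|h|<l$, then $g_K(2\pi/l)\sim-\gamma_0$, so $g_K$ is not a spectral density.

We therefore optimize over all tapers, which may depend on $D$ and $f$. Let $v_n^*$ be the infimum of $\mathcal V(g_K)$ over tapers of band length $l\ge2$. By Theorem 1(i), the smallest noise level available to tapered GLSS is $v_n^*/n$.

**Theorem 3.** *Assume Conditions A and B.*

*(i) If $l$ is fixed, then $v_n^*\asymp D^{1/(4l-5)}$.*

*(ii) Suppose that $f\psi$ is nondecreasing on $[0,\pi]$ and $l/\log D\to\nu\in[0,\infty]$. Then*
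$$\frac1{v_n^*}\to\frac1\pi\int_{\pi(1-\mu_\nu)}^{\pi}f(\omega)\psi(\omega)\,d\omega,\qquad \mu_\nu=\frac4\pi\arctan e^{-1/(4\nu)},$$
*where $\mu_0=0$ and $\mu_\infty=1$.*

The monotonicity assumption holds for white noise and for every stationary AR(1) design. For white noise predictors, the best relative efficiency is $\mu_\nu+\pi^{-1}\sin(\pi\mu_\nu)$.

Under the assumption of part (ii), an efficient taper exists if and only if $l/\log D\to\infty$. This band is exponentially shorter than the one the triangular taper needs. Nevertheless, if $D=n^a$ with $0<a<1$, no taper of band length $c\log n$ is efficient, however large $c$ is.

## 5 GLSS with a Block Mask

Divide $\{1,\dots,n\}$ into consecutive blocks of length $l$, the last possibly shorter. The *block mask* has $R_{ij}=1$ if $i$ and $j$ lie in the same block, and $R_{ij}=0$ otherwise. The triangular taper is the average of the $l$ translates of this mask.

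**Theorem 4.** *Assume Condition A, and use the block mask with $l\ge2$.*

*(i) Under Condition B, the noise level is $\dfrac{l}{l-1}\cdot\dfrac1{n\mathcal I}$.*

*(ii) Under Condition C, $\max_k|\hat\beta_k-\rho_k|=O_P\big(\sqrt{\log(2p)/n}\big)$.*

The block mask uses the same $l$ sample autocovariances as a taper, and it requires no knowledge of $D$. It is efficient as soon as $l\to\infty$, however slowly. Even blocks of length two outperform every taper of fixed length by an unbounded factor.

## 6 Discussion

The robustness of GLSS to persistence depends on the shape of the mask. Full efficiency requires $l\gg D$ for the triangular taper, $l\gg\log D$ for the best taper, and only $l\gg1$ for the block mask.

To obtain exact constants we have used a narrower model than [16], with Gaussian predictors, a separable covariance, AR(1) errors and weak signals. The constant $C_0$ has not been optimized. The numbers in Section 3 are values of a limiting formula and not simulation results. We have not treated heavy tails, integrated predictors, or masks chosen from the data.

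## 7 Appendix

### 7.1 Auxiliary results

For random quantities, $a\sim a'$ means $a/a'=1+o_P(1)$. For symmetric matrices, $A\sim A'$ means $(1-\delta)A'\preceq A\preceq(1+\delta)A'$ with $\delta=o_P(1)$. "With high probability" means with probability tending to one. We write $|v|_\Gamma^2=v^T\Gamma v$, $\hat v(\omega)=\sum_tv_te^{it\omega}$ and $(\nabla v)_t=v_t-v_{t-1}$. The coordinate vectors are $\iota_j$.

We use the Hanson–Wright inequality in the two forms of [13, Theorems 1.1 and 2.1]. If $\xi$ has independent standardized coordinates with bounded sub-Gaussian norms, then
$$P(|\xi^TA\xi-\operatorname{tr}A|>t)\le2e^{-c\min(t^2/\|A\|_F^2,\;t/\|A\|)},\qquad P\big(\big||A\xi|-\|A\|_F\big|>t\big)\le2e^{-ct^2/\|A\|^2}.\tag{1}$$

Put $u_k=y-\rho_kX_k$. By Condition A, $X_k$ is independent of $(\epsilon,u_k)$. Also $u_k-\epsilon$ is $N(0,\theta_k\Gamma)$ and independent of $\epsilon$, with $\max_k\theta_k\le\beta^T\Sigma\beta\to0$.

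Let $G(v)$ and $\Gamma_l$ be the leading $l\times l$ blocks of $\hat\Sigma(v)$ and $\Gamma$. Applying (1) entrywise shows that, with high probability,
$$\max_k\|G(X_k)-\Gamma_l\|\le C\Lambda^2n^{-1/2}.\tag{2}$$

Under Condition B, set $\tau_n=1$. Under Condition C, set
$$Q_n=|\epsilon|^2/n^2,\qquad\gamma_0=nQ_n,\qquad\tau_n=1+\epsilon_n^2/n,\qquad\varphi=\min(1/\psi,n^2).$$
Donsker's theorem then gives $(Q_n,\tau_n)\Rightarrow(Q,\tau)$.

In both cases, define $P_0$ on $\mathbb R^l$ by $(P_0v)_1=v_1$ and $(P_0v)_j=v_j-\alpha v_{j-1}$ for $j\ge2$. Define $\bar G$ by
$$P_0\bar GP_0^T=\operatorname{diag}(\gamma_0,\tau_n,\dots,\tau_n).$$
Under Condition B, $\bar G$ is the covariance matrix of $(\epsilon_1,\dots,\epsilon_l)$.

Lemmas 2–4 assume Condition A and one of Conditions B and C.

**Lemma 2.** *We have $G(u_k)\sim\bar G$. In particular, with high probability, $G(u_k)\succeq I/5$ and $|u_k|\le\Lambda\sqrt{nD}$ for all $k$.*

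*Proof.* Extend $\epsilon$ by zeros and put $\tilde e_t=\epsilon_t-\alpha\epsilon_{t-1}$. Then $\tilde e_1=\epsilon_1$, $\tilde e_t=e_t$ for $2\le t\le n$, and $\tilde e_{n+1}=-\alpha\epsilon_n$.

The diagonal entries of $P_0G(\epsilon)P_0^T$ are $|\epsilon|^2/n\sim\gamma_0$ and $|\tilde e|^2/n\sim\tau_n$. Under Condition B, the first relation follows from $\operatorname{var}|\epsilon|^2=O(nD^3)$.

The other entries are $n^{-1}\sum_t\epsilon_t\tilde e_{t+h}$ and $n^{-1}\sum_t\tilde e_t\tilde e_{t+h}$, with $1\le h<l$. Each sum is a martingale plus one end term. Hence these entries have $L^1$ norms $O(\sqrt{D/n})$ and $O(n^{-1/2})$, respectively. After normalization by the diagonal, their total is $O_P(l^2n^{-1/2})=o_P(1)$. This gives $G(\epsilon)\sim\bar G$.

Since $\|P_0\|\le2$, we have $\bar G\succeq I/4$ with high probability. As in (2), $\|G(u_k-\epsilon)\|=o_P(1)$. The claim follows because $v\mapsto(a^TG(v)a)^{1/2}$ is a seminorm for each $a$. ∎

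Every mask has a banded Cholesky decomposition $R=\sum_ia_ia_i^T$, with $a_i$ supported in $\{i,\dots,i+l-1\}$. For singular $R$, this follows by taking a limit of the decompositions of $R+\delta I$. Let $J_i$ be the $n\times l$ matrix with entries $(J_i)_{tj}=a_i(t)\mathbf 1\{t=i+j-1\}$, and put
$$\Phi(G)=\sum_iJ_iGJ_i^T .$$
This linear map preserves the order $\preceq$. It satisfies $\Phi(I)=I$ and $\Phi(G(v))=\hat\Sigma(v)\circ R$.

For $|b|\le b_*:=\Lambda^3\sqrt{D/n}$, define
$$S_k(b)=\Phi\big(G(u_k)+b^2\Gamma_l\big),\quad h_k(b)=S_k(b)^{-1}u_k,\quad t_k(b)=\operatorname{tr}\big(S_k(b)^{-1}\Gamma\big),\quad\sigma_k(b)=\frac{|h_k(b)|_\Gamma}{t_k(b)} .$$
All estimates below are uniform in such $b$. Also put $b_k=X_k^Tu_k/n$ and $\zeta_k=X_k^Tu_k/|u_k|_\Gamma$.

The next lemma shows that $\hat S_k$ depends on $X_k$ essentially only through $b_k$.

**Lemma 3.** *Suppose that, with high probability, for all $k$ and $|b|\le b_*$,*
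$$|h_k(b)|\ge n^{1/8}\|S_k(b)^{-1}\|,\qquad t_k(b)\ge n^{1/4}\|S_k(b)^{-1}\|.\tag{3}$$
*Then $\max_k|b_k|\le b_*$ with high probability, and*
$$\hat\beta_k-\rho_k=(1+o_P(1))\,\sigma_k(b_k)\left\{\frac{X_k^Th_k(b_k)}{|h_k(b_k)|_\Gamma}+o_P(1)\right\}.\tag{4}$$
*Under Condition B, $b_k$ may be replaced by $0$ in (4).*

*Proof.* Fix $k$, drop it from the notation, and write $x=X_k$ and $b=b_k$. Condition on a value of $u$ satisfying (3) and the bounds in Lemma 2. Then $\zeta$ is standard normal, and $|\zeta|\le\Lambda$ implies $|b|\le b_*$.

Given $\zeta$, the vector $x$ is Gaussian. Its mean has norm at most $C|\zeta|$, and its covariance is $\Gamma$ minus a positive semidefinite matrix of rank one. So for any vector $q$ and matrix $M\succeq0$ determined by $(u,\zeta)$, Gaussian concentration gives
$$|x^Tq|\le C\Lambda|q|,\qquad\big|(x^TMx)^{1/2}-(\operatorname{tr}M\Gamma)^{1/2}\big|\le C\Lambda\|M\|^{1/2},\tag{5}$$
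except with probability $Ce^{-c\Lambda^2}$. We use (5) only $O(l^2)$ times for each $k$, so a union bound covers all predictors. We also work on the event (2).

*The residual autocovariances.* The residual is $u-\hat bx$, where $\hat b=bn/|x|^2=b(1+O(\Lambda^2n^{-1/2}))$. Let $U$ and $\mathcal X$ be the $(n+l-1)\times l$ matrices whose columns are the shifts of $u$ and of $x$. Then $U=\sqrt n\,O\,G(u)^{1/2}$, where $O$ has orthonormal columns. By (5), $\|O^T\mathcal X\|\le C\Lambda^2$. Hence, for every $a\in\mathbb R^l$,
$$\frac{2|\hat b|}{n}\,|a^TU^T\mathcal Xa|\le C\Lambda^2n^{-1/2}\big(a^TG(u)a+b^2|a|^2\big).$$
Put $G_b=G(u)+b^2\Gamma_l$. The last bound and (2) give
$$G(u-\hat bx)=G_b^{1/2}(I+\Xi)G_b^{1/2},\qquad\|\Xi\|\le\eta:=C\Lambda^2n^{-1/2}.$$
Write $S=S(b)$ and $h=h(b)$. Applying $\Phi$ gives $\hat S=S+\Delta$, with $-\eta S\preceq\Delta\preceq\eta S$. Moreover $\Delta=\sum_{i,j}\Xi_{ij}\Delta_{ij}$, where
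$$\Delta_{ij}=\tfrac12\Phi\big(G_b^{1/2}(\iota_i\iota_j^T+\iota_j\iota_i^T)G_b^{1/2}\big).$$
These matrices are determined by $(u,\zeta)$, and $-S\preceq\Delta_{ij}\preceq S$.

*The numerator.* We have $\hat\beta-\rho=x^T\hat S^{-1}u/x^T\hat S^{-1}x$ and
$$\hat S^{-1}=S^{-1}-S^{-1}\Delta S^{-1}+S^{-1}\Delta\hat S^{-1}\Delta S^{-1}.$$
Put $\varrho^2=\|S^{-1}\|\,u^TS^{-1}u$. Then $|S^{-1}\Delta_{ij}S^{-1}u|\le\varrho$, so (5) yields
$$|x^T\hat S^{-1}u-x^Th|\le Cl^2\eta\Lambda\varrho+2\eta^2|x|\varrho\le C\Lambda^5n^{-1/2}\varrho .$$
By (3), $\varrho^2\le\|S^{-1}\|\,|u|\,|h|\le\Lambda n^{7/8}|h|^2$. The error is therefore at most $C\Lambda^6n^{-1/16}|h|=o(|h|)$.

*The denominator.* By (3) and (5),
$$x^T\hat S^{-1}x=(1+O(\eta))\,x^TS^{-1}x=(1+o(1))\,t(b).$$
This proves (4).

Under Condition B, $b^2\le\Lambda^{6-C_0}$. Since $S(0)\succeq I/5$, we have $t(b)\sim t(0)$. The identity
$$h(b)-h(0)=-b^2S(b)^{-1}\Phi(\Gamma_l)h(0)$$
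gives $|h(b)-h(0)|\le Cb^2|h(0)|$. Applying (5) to $q=h(b)-h(0)$ proves the last assertion. ∎

We record two consequences. In both, a normalized variable that is undefined is replaced by an independent standard normal.

Under Condition B, the variables $Z_k=X_k^Th_k(0)/|h_k(0)|_\Gamma$ are standard normal. If $\Sigma=I$, the inactive columns are iid and independent of $(\epsilon,y)$, and they all have $u_k=y$. Their $Z_k$ are therefore independent. Hence
$$\text{under Condition B, (3) and }\sigma_k(0)^2\sim V_n\text{ imply noise level }V_n.\tag{6}$$

Under Condition C, conditioning on $\zeta_k$ gives
$$\frac{X_k^Th_k(b_k)}{|h_k(b_k)|_\Gamma}=c_k\zeta_k+\sqrt{1-c_k^2}\,Z_k,\qquad c_k=\frac{u_k^T\Gamma h_k(b_k)}{|u_k|_\Gamma\,|h_k(b_k)|_\Gamma}.\tag{7}$$
Here $\zeta_k$ and $Z_k$ are independent standard normals, independent of $(\epsilon,u_k)$. If $\Sigma=I$, the inactive pairs $(\zeta_k,Z_k)$ are iid and jointly independent of $(\epsilon,y)$.

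Next we evaluate the quadratic forms for tapers. The condition numbers involved diverge, so the boundary effects of $T(g)^{-1}$ need to be controlled. Put $N(g)=n\int f\varphi/g^2$. Let $\mathcal G$ be the set of even real trigonometric polynomials of degree less than $l$ such that
$$1/5\le g\le\Lambda^3D,\qquad g(0)\ge\Lambda^{-3}D,\qquad N(g)\ge\Lambda^{C_0/4}.$$

**Lemma 4.** *Uniformly in $g\in\mathcal G$ and $k\le p$,*
$$\operatorname{tr}(T(g)^{-1}\Gamma)\sim n\int f/g,\qquad|T(g)^{-1}u_k|_\Gamma^2\sim N(g).$$
*If, with high probability, every $S_k(b)$ equals $T(g)$ for some $g\in\mathcal G$, then (3) holds.*

*Proof.* Write $T=T(g)$, $N=N(g)$ and $w=\max(1/g)$, so that $\|T^{-1}\|\le w$.

*Step 1: the symbol.* Bernstein's inequality gives $\max|g''|\le\Lambda^5D$. Since $g$ is even and positive, $g'(0)=0$ and $(g')^2\le2g\max|g''|$. Therefore
$$|1-g/g(0)|\le C\Lambda^8\psi,\qquad|(\log g)'|\le C\Lambda^3\sqrt D=o(n).\tag{8}$$
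Also $g\le2/w$ on an interval of length $c\Lambda^{-3}D^{-1/2}$ around its minimum. As $\varphi\ge1/4$ and $D\le n$,
$$n\int f/g\ge c\Lambda^{-3}\sqrt n\,w,\qquad N\ge c\Lambda^{-3}\sqrt n\,w^2.\tag{9}$$
Thus (3) will follow from the two equivalences in the lemma.

Using the two lower bounds on $N$ and their geometric mean, we obtain
$$\Theta:=\Lambda^{16}\big(1+n^{1/4}w+n^{1/4}w^2\big)\le C\Lambda^{19-C_0/8}N\le\Lambda^{-10}N.\tag{10}$$
By (8), at each frequency either $g\ge g(0)/2$ or $\psi\ge c\Lambda^{-8}$. Since $\varphi\le\min(D^2,2/\psi)$, this gives
$$1/g\le2/g(0)+C\Lambda^{16}w\psi^2,\qquad\varphi/g^2\le C\Theta.\tag{11}$$

*Step 2: an operator norm bound.* Write $\epsilon=L\xi$, where $\xi=(\epsilon_1/\operatorname{sd}(\epsilon_1),e_2,\dots,e_n)$. The coordinates of $\xi$ are independent, standardized and uniformly sub-Gaussian. We have $\|L\|\le D$ and $\|L^{-1}\|\le2$, and each row of $L$ has norm at most $\sqrt D$. We claim that
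$$\|T^{-1}L\|^2\le C\Theta.\tag{12}$$

Let $u=Lz$ with $|z|=1$. For this step, extend $u$ to $\mathbb Z$ by its end values. Then $\max_t|u_t|\le\sqrt D$, and the autoregressive recursion gives $|\nabla u|\le2$.

Let $m=\lceil n^{1/4}\rceil$. Choose cutoffs $\chi_1,\chi_2:\mathbb Z\to[0,1]$ with $\chi_1+\chi_2=1$ on $[1,n]$. Take $\chi_1$ supported in $[1,n]$, and $\chi_2$ supported within distance $3m$ of $\{1,n\}$. Their second differences can be taken to be $O(m^{-2})$ and nonzero at only $O(m)$ points. The sequences $v_j=\chi_ju$ then satisfy
$$|v_1|\le D,\qquad|v_2|^2\le CmD,\qquad|\nabla^2v_j|\le C\big(1+\sqrt D\,m^{-3/2}\big)\le Cn^{1/8}.$$

For $v_1$, use the identity $T^{-1}v_1=v_1/g(0)+T^{-1}T(1-g/g(0))v_1$. By (8) and Parseval's identity,
$$|T^{-1}v_1|\le\Lambda^3+C\Lambda^8w|\nabla^2v_1|.$$

Let $v$ be the restriction of $v_2$ to $[1,n]$. Then
$$v^TT^{-1}v=\sup_{q\in\mathbb R^n}\big(2q^Tv-q^TTq\big)\le\int|\hat v_2|^2/g.\tag{13}$$
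By (11), it follows that
$$|T^{-1}v|^2\le w\,v^TT^{-1}v\le C\Lambda^3mw+C\Lambda^{16}w^2n^{1/4}.$$
Since $u=v_1+v$ on $[1,n]$, this proves (12).

*Step 3: traces.* Both $\operatorname{tr}(T^{-1}\Gamma)$ and $\|\Gamma^{1/2}T^{-1}L\|_F^2$ are monotone in $f$. By uniform approximation from above and below, we may assume that $f$ is a fixed trigonometric polynomial.

Let $\mathcal C(g)$ be the circulant matrix with eigenvalues $g(\lambda_j)$, where $\lambda_j=2\pi j/n$. The differences $T-\mathcal C(g)$ and $\Gamma-\mathcal C(f)$ have rank $O(l)$. The tridiagonal matrix $(LL^T)^{-1}$ differs from $\mathcal C(1/\varphi)$ by rank at most three. Inversion preserves the rank of a difference, and $|\operatorname{tr}A|\le\operatorname{rank}(A)\|A\|$. So (11) and (12) give
$$\operatorname{tr}(T^{-1}\Gamma)=\sum_j(f/g)(\lambda_j)+O(lw),\qquad\|\Gamma^{1/2}T^{-1}L\|_F^2=\sum_j(f\varphi/g^2)(\lambda_j)+O(l\Theta).$$
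The remainders are negligible by (9) and (10).

By (8), the first sum is asymptotic to $n\int f/g$. For the second, $|(\log\varphi)'|\le C/|\omega|=o(n)$ when $|\omega|\ge\Lambda/n$. The remaining frequencies contribute $O(\Lambda\Theta)=o(N)$ to both the sum and $N$. Hence the second sum is asymptotic to $N$.

*Step 4: concentration.* We can write $\Gamma^{1/2}T^{-1}u_k=A\xi'$, where $A=\Gamma^{1/2}T^{-1}[L,\sqrt{\theta_k}\,\Gamma^{1/2}]$ and $\xi'$ satisfies the assumptions of (1). Since $LL^T+\theta_k\Gamma\sim LL^T$, we have $\|A\|_F^2\sim N$ and $\|A\|^2\le C\Lambda^{-10}N$. Therefore
$$P\big(\big||A\xi'|-\|A\|_F\big|>\Lambda^{-1}\sqrt N\big)\le2e^{-c\Lambda^8}.$$

The set $\mathcal G$ lies in a ball of radius $n^2$ in an $l$-dimensional space with the uniform norm. It thus has an $n^{-10}$-net of size at most $e^{C\Lambda^2}$. Take a union bound over this net and over $k$. Moving $g$ to the net changes $T^{-1}u_k$ by at most $25n^{-10}|u_k|$, and it changes $N$ by a factor $1+O(n^{-10})$. This completes the proof. ∎

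For a taper, the Fejér–Riesz theorem gives a real unit vector $a\in\mathbb R^l$ with $r(h)=\sum_ja_ja_{j+h}$. Put $a_\omega=(a_je^{ij\omega})_{j\le l}$. Then $S_k(b)=T(g_{k,b})$, where, by Lemma 2,
$$g_{k,b}(\omega)=a_\omega^*\big(G(u_k)+b^2\Gamma_l\big)a_\omega\sim a_\omega^*\big(\bar G+b^2\Gamma_l\big)a_\omega\tag{14}$$
uniformly in $\omega$. For the triangular taper, $a_j=l^{-1/2}$.

### 7.2 Proofs of results

**Proof of Lemma 1.** Part (i) follows from the Gaussian union bound.

For (ii), fix $x\in(0,1)$. The number of inactive $k$ with $|Z_k|>\sqrt{2x\log p}$ is binomial with mean $p^{1-x+o(1)}$. Hence the $(d-s)$th and $d$th largest inactive values of $|\hat\beta_k|$ both equal $(1+o_P(1))\sqrt{2\vartheta V_n\log p}$. Since $s=p^{o(1)}$,
$$\max_{k\in\mathcal M_*}|\hat\beta_k-\beta_k|=o_P\big(\sqrt{V_n\log p}\big).$$
Comparing $\beta_{\min}$ with the two order statistics proves both claims. ∎

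**Proof of Theorem 1.** (i) We have $g_K=a_\omega^*\bar Ga_\omega\in[1/4,\,lD]$. Since $b_*\to0$, (14) gives $g_{k,b}\sim g_K$. Because $|r(h)|\le1$,
$$|g_K/\gamma_0-K|\le l^2/D.\tag{15}$$
If $D\ge2l^2$, then $K(0)\ge1$ gives $g_K(0)\ge D/4$. Otherwise $g_K(0)\ge1/4\ge D/(8l^2)$. Also $N(g_K)\ge cn/(l^2D)\ge c\Lambda^{C_0-2}$.

Thus all $g_{k,b}$ lie in $\mathcal G$ with high probability. Lemma 4 gives (3) and $\sigma_k(0)^2\sim\mathcal V(g_K)/n$. Now apply (6).

(ii) For $l=1$, we have $\mathcal V(g_K)=\int f\varphi\sim f(0)D/2$.

(iii) Put $z=\alpha e^{i\omega}$. Expand $g_K=l^{-1}\mathbb E|\sum_{j=1}^le^{ij\omega}\epsilon_j|^2$ in the uncorrelated variables $\epsilon_1,e_2,\dots,e_l$. This gives $g_K=\varphi M$, where
$$M=\frac{\gamma_0}l|1-z^l|^2+\frac1l\sum_{j=0}^{l-1}|1-z^j|^2=M_0-\frac2l\operatorname{Re}\frac{1-z^l}{1-z},$$
$$M_0=A_1-A_2\cos l\omega,\qquad A_1=1+2\gamma_0/l,\qquad A_2=2\gamma_0\alpha^l/l .$$
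Since $M_0\ge1+(\gamma_0/l)|1-z^l|^2$, the inequality $2x\le1+x^2$ gives
$$|M-M_0|\le\sqrt{\varphi/(l\gamma_0)}\;M_0.\tag{16}$$
Direct integration gives
$$\int M_0^{-1}=(A_1^2-A_2^2)^{-1/2},\qquad\int M_0^{-2}=A_1(A_1^2-A_2^2)^{-3/2}.$$
Both integrals have order $\min(1,\sqrt{l/D})$, because $1\le A_1-A_2\le3$. We claim that
$$\int(f/\varphi)M^{-j}\sim\mathcal I_l\int M_0^{-j},\qquad j=1,2.\tag{17}$$

First we show that frequencies near zero are negligible. There are two cases.

- If $l>\gamma_0/16$, then $M_0\le C$ and $M\ge l^{-1}\sum_{j<l}(1-\alpha^j)^2\ge c$. So $M\ge cM_0$ everywhere.
- If $l\le\gamma_0/16$, then (16) gives $M\ge M_0/2$ outside the set $\{\varphi>l\gamma_0/4\}$. On that set $l|1-z|\le1/2$, so $g_K\ge(\gamma_0/l)|\sum_{j<l}z^j|^2\ge l\gamma_0/4$. The set therefore contributes $O(1/D)=o(\sqrt{l/D})$ to the left side of (17).

Now $f/\varphi\to f\psi$ uniformly. Hence, in both cases, the range $|\omega|\le\delta$ contributes at most $(C\delta^2+o(1))\int M_0^{-j}$. On $|\omega|>\delta$, (16) gives $M\sim M_0$.

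By passing to subsequences, we may assume that $l$ is fixed or tends to infinity. The probability measures proportional to $M_0^{-j}d\omega$ have period $2\pi/l$. If $l\to\infty$, they converge weakly to the uniform law, and $\mathcal I_l\to\mathcal I$. If $l$ is fixed, then $M_0\ge cD$ outside any fixed neighborhood of $\{\omega_0,\dots,\omega_{l-1}\}$, so they converge to the uniform law on those points. This proves (17).

Therefore $\mathcal V(g_K)\sim\mathcal I_l^{-1}(1-A_2^2/A_1^2)^{-1/2}$. With $\lambda=l/D$,
$$\log(A_1/A_2)=-l\log\alpha+\log\big(1+l/(2\gamma_0)\big)\sim\lambda+\log(1+\lambda).$$
It follows that $1-A_2^2/A_1^2\sim\mathcal E(\lambda)^2$. ∎

**Proof of Theorem 2.** By (14), $g_{k,b}\sim\bar g:=nQ_nF+\tau_nH+b^2\tilde f$, where $F$ and $H$ are the trigonometric polynomials
$$F=\frac{|1-e^{il\omega}|^2}{l\psi},\qquad H=\frac1{l\psi}\sum_{h=1}^{l-1}|1-e^{ih\omega}|^2 .$$
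The zeros of $F$ are $\omega_1,\dots,\omega_{l-1}$, and $H(\omega_j)=2/\psi(\omega_j)$. So for small $\delta$ and $|\omega-\omega_j|\le\delta$,
$$\bar g(\omega)=(1+O(\delta))\,\frac{lnQ_n(\omega-\omega_j)^2+m_j}{\psi(\omega_j)} .$$
Here $m_j$ is evaluated at $(\tau_n,b)$, and $2\le m_j=O_P(\Lambda^6)$.

Outside these intervals $\bar g\ge c_\delta nQ_n$. Since $\int\varphi=O(n)$, that region contributes $O_P(1/n)$ to both integrals below. Integrating over the intervals and letting $\delta\to0$ gives
$$\int\frac f{\bar g}\sim\frac{\sum_j(f\psi)(\omega_j)m_j^{-1/2}}{2\sqrt{lnQ_n}},\qquad\int\frac{f\varphi}{\bar g^2}\sim\frac{\sum_j(f\psi)(\omega_j)m_j^{-3/2}}{4\sqrt{lnQ_n}} .$$
In particular $N(\bar g)\ge\Lambda^{-10}\sqrt n$ with high probability. Also $\bar g(0)\ge lnQ_n$ and $\max\bar g=O_P(n)$. Thus all $g_{k,b}$ lie in $\mathcal G$ with high probability. Lemma 4 gives (3) and
$$\sigma_k(b)^2\sim n^{-1/2}\sqrt{Q_n}\,\Psi(\tau_n,b).\tag{18}$$

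We next show that $c_k=o_P(1)$ in (7). Lemma 2 gives $|u_k|^2\sim n^2Q_n$ and $|\nabla u_k|^2=O_P(n)$. For each $\delta>0$, we have $|f-f(0)|^2\le\delta+C_\delta\psi$. Hence
$$|\Gamma u_k-f(0)u_k|=o_P(n).\tag{19}$$
Also $1/g_{k,b}\le C\{1/(nQ_n)+\psi\}$ with high probability. The argument in (13) then gives $u_k^Th_k(b)=O_P(n)$. Since $|h_k(b)|\to\infty$ uniformly, (19) yields $c_k=o_P(1)$. It also yields
$$b_k=(1+o_P(1))\sqrt{f(0)Q_n}\,\zeta_k,$$
and the same expansion holds for $\hat\rho_k-\rho_k$ by (2).

Multiplying $b$ by $1+o(1)$ multiplies $\Psi$ by $1+o(1)$. Combining (4), (7) and (18), we obtain
$$n^{1/4}(\hat\beta_k-\rho_k)=Q_n^{1/4}\,\Psi\big(\tau_n,\sqrt{f(0)Q_n}\,\zeta_k\big)^{1/2}\big\{Z_k+o_P(1)(1+|Z_k|+|\zeta_k|)\big\}.\tag{20}$$
This proves (i).

For (ii) and (iii), note that $\Psi(\tau,b)=\tau^{-1/2}\Psi(1,b/\sqrt\tau)$. Thus $\sup_b\Psi(\tau_n,b)=\kappa/\sqrt{\tau_n}$. Put $V_n^*=\kappa\sqrt{Q_n/(n\tau_n)}$. The remainder in (20) contributes $o_P(\sqrt{V_n^*\log p})$ to $\hat\beta_k-\rho_k$.

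Fix $\delta>0$, and condition on $(\epsilon,y)$ with $(Q_n,\tau_n)$ in a compact subset of $(0,\infty)^2$. By continuity of $\Psi$, with high probability a fraction bounded away from zero of the inactive $\zeta_k$ satisfy
$$\Psi\big(\tau_n,\sqrt{f(0)Q_n}\,\zeta_k\big)\ge(1-\delta)\kappa/\sqrt{\tau_n}.$$
The corresponding $Z_k$ are still iid standard normal.

Apply the counting argument of Lemma 1 to these indices for lower bounds, and to all inactive indices for upper bounds. It shows that the largest inactive $|\hat\beta_k|$ is asymptotic to $\sqrt{2V_n^*\log p}$. The $(d-s)$th and $d$th largest are asymptotic to $\sqrt{2\vartheta V_n^*\log p}$. The active errors are $o_P(\sqrt{V_n^*\log p})$.

Parts (ii) and (iii) now follow from Donsker's theorem. For (iii) we use that $Q/\tau$ has no atoms, since $Q-a\tau$ is a nonconstant Gaussian quadratic polynomial for every $a$. ∎

**Proof of Theorem 3.** Let $\mathfrak T_m$ be the Chebyshev polynomial of degree $m$. We use [14, Theorem 1.2]. It states that if a polynomial of degree $m$ has modulus at most one on a subset of the unit circle of length at least $2\pi-x$, where $0<x<2\pi$, then its modulus on the whole circle is at most $\mathfrak T_m(\sec(x/4))$.

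Put $m=l-1$. Let $w$ be the multiple of $1/g_K$ with $\int fw=1$. Put $w_0=\min w$ and $v=\mathcal V(g_K)=\int f\varphi w^2$.

Apply the quoted theorem to a Fejér–Riesz factor of $g_K$. If $\{w\ge t\}$ has normalized Lebesgue measure $\mu\in(0,1)$, we obtain
$$t/w_0\le\mathfrak T_m\big(1/\sin(\pi\mu/2)\big)^2\le\cot(\pi\mu/4)^{2m}.$$
Hence, for every $t>0$,
$$\operatorname{meas}\{w\ge t\}\le\frac4\pi\arctan\big\{(w_0/t)^{1/(2m)}\big\}.\tag{21}$$
Since $\int\varphi=\gamma_0$ and $\varphi\ge1/4$, we also have
$$w_0\le C\sqrt{v/D},\qquad\int w^2\le Cv.\tag{22}$$

*Lower bound in (i).* We have $w\le\min(w,t)+w^2/t$. Integrating (21) over the levels below $t$ gives
$$1\le Cw_0^{1/(2m)}t^{1-1/(2m)}+Cv/t .$$
Taking $t=2Cv$ gives $w_0v^{2m-1}\ge c$. By (22), $v^{4m-1}\ge cD$, and $4m-1=4l-5$.

*Upper bound in (i).* Put $\delta=D^{-1/(4m-1)}$, and take $K$ proportional to $\cos^{2m}(\omega/2)+\delta^{2m}$. This defines a taper. Since $D\delta^{2m}\to\infty$, (15) gives $g_K\sim\gamma_0K$. Moreover,
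$$\int f/K\asymp\delta^{1-2m},\qquad\int f\varphi/K^2\le C(D+\delta^{1-4m})\le CD .$$
Thus $\mathcal V(g_K)\le CD\delta^{4m-2}=CD^{1/(4m-1)}$.

*Upper bound on $1/v_n^*$ in (ii).* It suffices to consider subsequences of tapers along which $v$ is bounded. Fix $\delta\in(0,1)$ and put $E=\{w\ge\delta\}$. By (21) and (22), $\operatorname{meas}E\le\mu_\nu+o(1)$. The Cauchy–Schwarz inequality gives
$$(1-\delta)^2\le\Big(\int_Efw\Big)^2\le v\int_Ef/\varphi=v\Big(\int_Ef\psi+o(1)\Big).$$
By monotonicity, among sets of a given measure, $\int_Ef\psi$ is largest for the arc centered at $\pi$. Let $n\to\infty$ and then $\delta\to0$.

*Attainment in (ii).* We may assume $\nu>0$. Fix $\mu\in(0,\mu_\nu)$, and let $E=\{\pi(1-\mu)\le|\omega|\le\pi\}$. The inequality $\mu<\mu_\nu$ says that $2\nu\log\cot(\pi\mu/4)>1/2$. We can therefore choose $\nu'<\nu$ with
$$a:=2\nu'\log\cot(\pi\mu/4)\in(1/2,1).$$
Let $m'=\lfloor\nu'\log D\rfloor$, and let $q$ be a fixed positive even trigonometric polynomial. Define
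$$K_1(\omega)=q(\omega)+\frac1{m'}\,\mathfrak T_{m'}\!\left(\frac{\cos(\omega/2)}{\sin(\pi\mu/2)}\right)^2,\qquad K=\frac{K_1}{\int K_1}.$$
For large $n$, $K_1$ is a positive even trigonometric polynomial of degree $m'<l$. The explicit formula for $\mathfrak T_{m'}$ gives the following properties:

- $K_1\to q$ uniformly on $E$, and $K_1\to\infty$ pointwise off $E$;
- $\max K_1=D^{a+o(1)}$ and $\int K_1=o(K_1(0))$;
- for some $a'>1/2$, $K_1\ge D^{a'}$ on a fixed neighborhood of zero.

By the second property, $K$ defines a taper and $\min K\ge D^{-a-o(1)}$. Since $a<1$, (15) with band length $m'+1$ gives $g_K\sim\gamma_0K$. Hence $\mathcal V(g_K)\sim\mathcal V(K_1)$.

By the third property, the neighborhood of zero contributes $O(D^{1-2a'})=o(1)$ to $\int f\varphi/K_1^2$. Dominated convergence now gives
$$\mathcal V(K_1)\to\frac{\int_Ef/(\psi q^2)}{\big(\int_Ef/q\big)^2}.$$
As $q$ approaches $1/\psi$ uniformly on $E$, this limit approaches $1/\int_Ef\psi$. Letting $\mu\uparrow\mu_\nu$ completes the proof. ∎

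**Proof of Theorem 4.** In the definition of $\Phi$, take the nonzero $a_i$ to be the block indicators. Then $\Phi(G)$ is block diagonal with copies of $G$, the last possibly truncated.

Let $\mathcal T$ be the set of times that do not begin a block, so $n':=|\mathcal T|\sim n(1-1/l)$. Put $d_t=\iota_t-\alpha\iota_{t-1}$. Then $\Phi(\bar G)^{-1}=P_1^TP_1$, where row $t$ of $P_1$ is $d_t^T/\sqrt{\tau_n}$ for $t\in\mathcal T$, and $\iota_t^T/\sqrt{\gamma_0}$ otherwise. By Lemma 2,
$$S_k(0)^{-1}=P_1^T(I+\Xi_k)P_1,\qquad\|\Xi_k\|=o_P(1).$$

We have $\|P_1\|=O_P(1)$, $|P_1\epsilon|=O_P(\sqrt n)$ and $|u_k-\epsilon|=o_P(\sqrt n)$. The rows outside $\mathcal T$ contribute at most $|\epsilon|/\gamma_0=o_P(\sqrt n)$ in norm to $P_1^TP_1\epsilon$. Therefore
$$\Big|h_k(0)-\tau_n^{-1}\sum_{t\in\mathcal T}e_td_t\Big|=o_P(\sqrt n).$$
Now $|d_t|_\Gamma^2\to\mathcal I$. The variable $|\sum_{t\in\mathcal T}e_td_t|_\Gamma^2$ has mean asymptotic to $n'\mathcal I$ and variance $O(n)$. It follows that
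$$|h_k(0)|_\Gamma^2\sim n'\mathcal I/\tau_n^2,\qquad t_k(0)\sim n'\mathcal I/\tau_n.\tag{23}$$

With high probability, $c(1+b^2)I\preceq S_k(b)\preceq C(1+b^2)S_k(0)$. Also
$$h_k(0)=h_k(b)+b^2S_k(0)^{-1}\Phi(\Gamma_l)h_k(b).$$
Hence
$$t_k(b)\ge\frac{c\,t_k(0)}{1+b^2},\qquad|h_k(b)|\ge\frac{c\,|h_k(0)|}{1+b^2},\qquad\|S_k(b)^{-1}\|\le\frac C{1+b^2}.\tag{24}$$
Since $b^2\le\Lambda^6$, condition (3) holds. Part (i) follows from (6) and (23).

For (ii), put $\hat\gamma_0=|u_k|^2/n\sim nQ_n$. Since $|\nabla u_k|^2=O_P(n)$ and $l$ is fixed, every entry of $G(u_k)$ equals $\hat\gamma_0+O_P(1)$. So for each block $J$,
$$S_k(b)\mathbf 1_J=|J|\hat\gamma_0\mathbf 1_J+r_J,\qquad|r_J|=O_P(1+b^2),$$
uniformly in $J$. Multiplying by $S_k(b)^{-1}$ and using (24) gives $|S_k(b)^{-1}\mathbf 1_J|=O_P(1/n)$.

Let $\bar u_k$ be obtained by replacing $u_k$ by its mean on each block. Then $|\bar u_k|=O_P(n)$ and $|u_k-\bar u_k|\le l|\nabla u_k|=O_P(\sqrt n)$. As $S_k(b)$ is block diagonal,
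$$|h_k(b)|=O_P\Big(1+\frac{\sqrt n}{1+b^2}\Big).$$
By (23) and (24), $\sigma_k(b)=O_P(n^{-1/2})$. Finally, (4) and (7) give
$$|\hat\beta_k-\rho_k|\le O_P(n^{-1/2})\,(1+|\zeta_k|+|Z_k|),$$
and the Gaussian union bound completes the proof. ∎
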